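# The Exact Price of a Constant-Factor Sampler in Constrained Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

XOR-Sampling draws from a graphical model with every probability correct up to a constant factor $c$. XOR-Projected Gradient Descent (XOR-PGD) builds a mini-batch by calling it $N$ times. Since $c$ does not depend on the size of the model, one could instead call it once on $N$ disjoint copies. We determine how well one can optimize from $K$ such calls. For $G$-Lipschitz, $\mu$-strongly convex objectives, the minimax error is $(1+o(1))G^2\ln^2c/(2\mu D^2)$ as $N,K\to\infty$. Here $D$ is, to first order, the largest surplus of heads over tails among $K$ rows of $N$ fair coin tosses. For convex objectives on a set of radius $R$, the minimax error is $(1+o(1))GR\ln c/D$. Thus averaging the gradients in a batch stalls at order $1/N$ in the strongly convex case, while the optimal error falls like $1/(N\ln K)$ until it reaches order $1/N^2$. A polynomial-time algorithm approaches the optimal constant in every dimension, with no smoothness assumption and no assumption on the distribution.

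## 1 INTRODUCTION

Decisions under uncertainty, such as stocking an inventory or reinforcing a road network, often take the form

$$\min_{x\in C}\;F(x):=\mathbb E_{\theta\sim p}\,f(x,\theta),\tag{1}$$

where $C\subset\mathbb R^d$ is closed and convex and $f$ is convex in $x$. When $p$ is a Markov random field (MRF), sampling $\theta$ is itself intractable. XOR-Sampling [Ermon et al., 2013b] uses an NP oracle to sample from a law within a constant factor $c$ of $p$ at every point. XOR-SGD [Ding and Xue, 2021] and its constrained version XOR-PGD [Ding et al., 2022] feed these samples to a gradient method, making $N$ separate calls for each mini-batch.

There is a second way to obtain a mini-batch. The disjoint union of $N$ copies of an MRF is again an MRF. One call on it returns a whole batch whose *joint* law is within the same factor $c$ of $p^N$. We ask: *how accurately can (1) be solved from $K$ such batches, using only the constant-factor guarantee?*

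To state the answer, let

$$I(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t),\qquad \Lambda=\min\{\ln K,\;N\ln 2\},$$

and define $\tau\in[0,1]$ and $D$ by

$$N\,I(\tau)=\Lambda,\qquad D=N\tau.\tag{2}$$

Then $D\sim\sqrt{2N\ln K}$ when $\ln K=o(N)$, and $D=N$ when $K\ge2^N$.

**We prove that, as $N$ and $K$ grow at any relative speed, the minimax error is asymptotic to $G^2\ln^2c/(2\mu D^2)$ for strongly convex objectives and to $GR\ln c/D$ for convex ones, uniformly in the dimension.** The table summarizes the strongly convex case.

| Batches | Method | Worst-case error, in units of $G^2/\mu$ |
|---|---|---|
| $N$ separate calls | XOR-PGD, unlimited iterations | $\Omega(1)$ |
| One joint call | XOR-PGD, unlimited iterations | $\Omega(1/N)$ |
| One joint call | Optimal, $1\ll\ln K\ll N$ | $\sim\ln^2c/(4N\ln K)$ |
| One joint call | Optimal, $K\ge 2^N$ | $\sim\ln^2c/(2N^2)$ |

The gain over averaging comes from rare batches. The sampler can move the mean of a batch by a constant number of standard deviations. However, it can change the probability of a rare event only by the factor $c$, and that probability is very sensitive to the true mean. Our algorithm therefore estimates gradients by counting batches that are about as rare as $K$ calls can reveal.

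In *learning from untrusted batches*, a fraction $\epsilon$ of the batches is arbitrary [Qiao and Valiant, 2018; Chen et al., 2020; Jain and Orlitsky, 2020]. Qiao and Valiant show that estimation error of order $\epsilon/\sqrt N$ then remains even with infinitely many batches. Our sampler is a special case with $\epsilon=1-1/c$, and its two-sided guarantee lets us go below that floor.

*Bounded selection bias* is studied by Aronow and Lee [2013] and Sahoo et al. [2022]. The closest work is that of Ma et al. [2024] on realisable contamination. They show that a univariate Gaussian mean can be estimated from $K$ biased observations with squared error of order $1/\log K$, while the error does not vanish over sub-Gaussian or finite-variance classes. We take from them the idea that the tails identify the mean. Diakonikolas et al. [2026] study the sample and computational complexity for spherical Gaussians in high dimension. Our results do not follow by treating a batch mean as Gaussian: the dimension and covariance are arbitrary, and the formula $\sqrt{2N\ln K}$ for $D$ fails once $\ln K$ is comparable to $N$.

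In *approximate counting*, taking copies of an instance to sharpen a constant factor is classical [Stockmeyer, 1985; Ermon et al., 2013a]. With unrestricted use of an NP oracle one can even sample exactly [Bellare et al., 2000]. Our lower bound concerns the constant-factor guarantee used as a black box, which is how XOR-PGD uses it.

**Notations.** The norm is Euclidean, $\mathbb P_C$ is the projection onto $C$, and $y^+=\max\{y,0\}$. We write $\beta=\ln c$, and $\mathrm{kl}(a\|b)$ for the relative entropy between Bernoulli laws. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\Lambda\to\infty$, equivalently $\min\{N,K\}\to\infty$. They are uniform in everything except $c>1$ and a fixed accuracy parameter $\eta\in(0,1/4)$. Since $t^2/2\le I(t)\le t^2$,

$$N\Lambda\le D^2\le 2N\Lambda,\qquad D\le N.\tag{3}$$

## 2 PRELIMINARIES

### 2.1 Constant-Factor Batch Samplers

Let $p$ be a distribution on a finite set $\Theta$.

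**Definition 1.** A *$c$-sampler of batch size $N$* returns an element of $\Theta^N$ at each call. Conditionally on everything that precedes the call, the law $q$ of this element satisfies

$$c^{-1}p^N\le q\le c\,p^N\quad\text{pointwise}.\tag{4}$$

The law $q$ is unknown and may change adaptively from call to call.

XOR-Sampling on $N$ copies of a strictly positive MRF, repeated until it succeeds and with no configuration discarded by its discretization, is such a sampler. In the notation of Ding et al. [2022], $c=\rho\kappa$.

We use two consequences of (4). The expectation of a nonnegative function of one batch is at most $c$ times its expectation under $p^N$. Also, the ratio bounds are preserved when the same randomized map is applied to both laws.

Throughout, $\nabla f(x,\theta)$ is a chosen subgradient with $\|\nabla f(x,\theta)\|\le G$ on $C$, and $\nabla F(x):=\mathbb E_p\nabla f(x,\theta)$. Let $x^*$ solve (1) and let $OPT=F(x^*)$. An algorithm knows $f$, $C$ and all parameters, but accesses $p$ only through $K$ calls. Its error is $\mathbb E F(\hat x)-OPT$, where $\hat x\in C$ is its output. We define two minimax errors, taking the worst case over $d$, $C$, $\Theta$, $f$, $p$ and the sampler:

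- $\mathcal E_{\rm sc}(N,K)$, when every $f(\cdot,\theta)$ is $\mu$-strongly convex;
- $\mathcal E_{\rm cvx}(N,K)$, when every $f(\cdot,\theta)$ is convex and $C$ lies in the ball of radius $R$ about the origin.

### 2.2 XOR-PGD

With exact samples, projected stochastic gradient descent has the following guarantee.

**Theorem 1** [Lacoste-Julien et al., 2012]. *Let $F$ be $\mu$-strongly convex and $\theta_1,\dots,\theta_N$ be i.i.d. from $p$. Let $x_1\in C$ and $x_{j+1}=\mathbb P_C\big(x_j-\frac2{\mu(j+1)}\nabla f(x_j,\theta_j)\big)$. With $\omega_j=\frac{2j}{N(N+1)}$,*

$$\mathbb E F\Big(\sum_{j=1}^N\omega_jx_j\Big)-OPT\le\frac{2G^2}{\mu(N+1)},\qquad \mathbb E\|x_{N+1}-x^*\|^2\le\frac{4G^2}{\mu^2(N+1)}.$$

XOR-PGD takes projected steps along the average gradient of a batch. Its step size is $t_k=c/(\mu k)$ or $2c/(\mu(k+1))$, and it outputs a uniform or linearly weighted average of its iterates. The bias of the sampler survives this averaging.

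**Proposition 1.** *Let $\epsilon=1-1/c$. There is a one-dimensional quadratic instance with the following property. For a suitable $c$-sampler, the error of XOR-PGD tends to $G^2\epsilon^2/(8\mu)$ if each batch is made of $N$ separate calls. If each batch is one joint call, it tends to at least $G^2\epsilon^2/(24\mu N)$.*

*Proof.* Let $p$ be uniform on $\{\pm1\}$, let $C=[-\frac G{2\mu},\frac G{2\mu}]$, and let $f(x,\theta)=\frac\mu2x^2-\frac G2\theta x$. Then $F(x)=\frac\mu2x^2$. With $S=\sum_j\theta_j$, the law $q=2^{-N}(1+\epsilon\operatorname{sign}S)$ satisfies (4). Under $q$, the batch mean has expectation

$$\nu=\epsilon\,\mathbb E_{p^N}|S|/N\ge\epsilon/\sqrt{3N},$$

by Hölder's inequality and $\mathbb E_{p^N} S^4\le3N^2$. For separate calls, use the same law with batch size one, which gives $\nu=\epsilon$.

In both cases XOR-PGD is unbiased projected SGD for $\frac\mu2(x-x_q)^2$, where $x_q=G\nu/(2\mu)\in C$. Hence $e_k=\mathbb E(x_k-x_q)^2$ satisfies $e_{k+1}\le(1-2\mu t_k)e_k+t_k^2G^2$, and $e_k\to0$. The output converges to $x_q$ in mean square, so the error tends to $G^2\nu^2/(8\mu)$. ∎

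In particular, the convergence to $OPT$ stated in Theorem 3 and Corollary 1 of Ding et al. [2022] does not follow from the constant-factor guarantee. For a sampled gradient $g$, that guarantee compares $\mathbb E_q[g^+]$ with $\mathbb E_p[g^+]$, whereas their Theorem 2 needs a comparison with $(\mathbb E_p g)^+$. We do not use their convergence results.

## 3 TAIL-CORRECTED PROJECTED GRADIENT DESCENT

Our method, Tail-Corrected PGD, is Algorithm 1. An accurate gradient estimate will cost many batches, and $K$ may be far smaller than $N$. We therefore cannot afford one estimate for each of the roughly $N\Lambda$ steps that the usual nonsmooth analysis requires. Instead, each round takes $N$ cheap steps along a single batch, and then estimates only the *average* true gradient over the points visited.

The inner loop is dual averaging [Nesterov, 2009]. Following an approximate proximal step by a corrected step is in the spirit of Solodov and Svaiter [1999].

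> **Algorithm 1: Tail-Corrected PGD**
>
> Set $T=\lceil\Lambda^4\rceil$, $\gamma=1/(\mu\Lambda^2)$, $M=\lfloor (K-1)/T\rfloor-2$, $\omega_j=\frac{2j}{N(N+1)}$ and $W_j=\sum_{i\le j}\omega_i$.
>
> 1. Draw one batch, run the recursion of Theorem 1 on it, and let $z_1$ be the last iterate.
> 2. For $t=1,\dots,T$:
>    - Draw one batch $(\theta_1,\dots,\theta_N)$. For $j=1,\dots,N$, set $y_j=\mathbb P_C\big(z_t-\frac{2\gamma}{W_j}\sum_{i<j}\omega_ig_i\big)$ and $g_j=\nabla f(y_j,\theta_j)$.
>    - Set $x_t=\sum_j\omega_jy_j$.
>    - From $M+1$ new batches, compute an estimate $\hat m_t$ of $m_t=\sum_j\omega_j\nabla F(y_j)$ by Algorithm 3.
>    - Set $z_{t+1}=\mathbb P_C(z_t-\gamma\hat m_t)$.
> 3. Return $\bar x=\frac1T\sum_tx_t$.

The algorithm makes $1+T(M+2)\le K$ calls. We first analyze it with an arbitrary estimator.

**Theorem 2.** *Let $F$ be $\mu$-strongly convex and $\gamma\mu\le\eta/4$. If $\mathbb E\|\hat m_t-m_t\|^2\le b^2$ for every $t$, then*

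$$\mathbb E F(\bar x)-OPT\le\frac{b^2}{2(1-\eta)\mu}+2\gamma b^2+\frac{12c\gamma G^2}{N}+\frac{2cG^2}{\gamma\mu^2NT}.$$

*Proof.* Fix a round and write $z,z',m,\hat m$ for $z_t,z_{t+1},m_t,\hat m_t$. Put $r_j=\|y_j-z\|$, $\xi_j=g_j-\nabla F(y_j)$ and $\tilde g=\sum_j\omega_jg_j$.

*The inner loop.* Let $\Phi_0=0$ and

$$\Phi_j=\min_{y\in C}\sum_{i\le j}\omega_i\Big[\langle g_i,y-z\rangle+\frac{\|y-z\|^2}{4\gamma}\Big].$$

The point $y_j$ minimizes $\Psi_j(y)=\sum_{i<j}\omega_i\langle g_i,y-z\rangle+\frac{W_j}{4\gamma}\|y-z\|^2$ over $C$. Hence $\Psi_j(y)\ge\Psi_j(y_j)+\frac{W_j}{4\gamma}\|y-y_j\|^2$ on $C$. Also $\Psi_j(y_j)\ge\Phi_{j-1}+\omega_jr_j^2/(4\gamma)$. Adding $\omega_j\langle g_j,y-z\rangle$ and minimizing over $y$ gives

$$\Phi_j\ge\Phi_{j-1}+\omega_j\Big[\langle g_j,y_j-z\rangle+\frac{r_j^2}{4\gamma}\Big]-\frac{\gamma\omega_j^2G^2}{W_j}.$$

Sum over $j$, use $\omega_j^2/W_j\le4/N^2$, and bound $\Phi_N$ by taking $y=z'$:

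$$\sum_j\omega_j\Big[\langle g_j,y_j-z\rangle+\frac{r_j^2}{4\gamma}\Big]\le\langle\tilde g,z'-z\rangle+\frac{\|z'-z\|^2}{4\gamma}+\frac{4\gamma G^2}N.\tag{5}$$

*The outer step.* Let $H_t=(\|z-x^*\|^2-\|z'-x^*\|^2)/(2\gamma)$. The optimality condition for the projection gives $\langle\hat m,z'-x^*\rangle\le H_t-\|z'-z\|^2/(2\gamma)$. Therefore

$$\langle m,z-x^*\rangle\le H_t-\frac{\|z'-z\|^2}{2\gamma}-\langle\hat m,z'-z\rangle+\|\hat m-m\|\,\|z-x^*\|.$$

Add this to (5) and use $\langle\tilde g-\hat m,z'-z\rangle-\|z'-z\|^2/(4\gamma)\le\gamma\|\tilde g-\hat m\|^2$. We obtain

$$\begin{aligned}\sum_j\omega_j\langle\nabla F(y_j),y_j-x^*\rangle\le{}&H_t+\gamma\|\tilde g-\hat m\|^2+\frac{4\gamma G^2}N+\|\hat m-m\|\,\|z-x^*\|\\&-\sum_j\omega_j\Big[\langle\xi_j,y_j-z\rangle+\frac{r_j^2}{4\gamma}\Big].\end{aligned}$$

We have $\|y_j-x^*\|^2\ge(1-\eta)\|z-x^*\|^2-r_j^2/\eta$ and $\mu/(2\eta)\le1/(8\gamma)$. By strong convexity, the left side is therefore at least

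$$F(x_t)-OPT+\frac{(1-\eta)\mu}2\|z-x^*\|^2-\sum_j\frac{\omega_jr_j^2}{8\gamma}.$$

Young's inequality, applied to $\|\hat m-m\|\,\|z-x^*\|$, now yields

$$F(x_t)-OPT\le H_t+\frac{\|\hat m-m\|^2}{2(1-\eta)\mu}+\gamma\|\tilde g-\hat m\|^2+\frac{4\gamma G^2}N+\Xi,\tag{6}$$

where $\Xi=-\sum_j\omega_j\big[\langle\xi_j,y_j-z\rangle+r_j^2/(8\gamma)\big]$.

*The noise.* Condition on the past, and suppose first that the batch has law $p^N$. Then the $\xi_j$ are martingale differences, so $\mathbb E\|\tilde g-m\|^2\le G^2\sum_j\omega_j^2\le2G^2/N$.

Let $\lambda=N/(8\gamma G^2)$. Since $|\langle g_j,y_j-z\rangle|\le Gr_j$ and $\omega_j\le2/N$, Hoeffding's lemma gives

$$\mathbb E\big[e^{-\lambda\omega_j\langle\xi_j,y_j-z\rangle}\mid\theta_1,\dots,\theta_{j-1}\big]\le e^{\lambda^2\omega_j^2G^2r_j^2/2}\le e^{\lambda\omega_jr_j^2/(8\gamma)}.$$

Hence $\mathbb E e^{\lambda\Xi}\le1$. Under the actual sampler both expectations grow by at most the factor $c$. Using Jensen's inequality for the second, we get

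$$\mathbb E\|\tilde g-\hat m\|^2\le\frac{4cG^2}N+2b^2,\qquad\mathbb E\,\Xi\le\frac{8\beta\gamma G^2}N.$$

In the same way, Theorem 1 gives $\mathbb E\|z_1-x^*\|^2\le4cG^2/(\mu^2N)$. Average (6) over $t$. The terms $H_t$ telescope, and $4+4c+8\beta\le12c$. ∎

By (3), the last two terms in Theorem 2 are $O(G^2/(\mu N\Lambda^2))=o(G^2/(\mu D^2))$. It remains to construct an estimator with $b$ close to $G\beta/D$.

### 3.1 Estimating a Gradient from Rare Batches

We begin with a coin of unknown bias, observed through the number of heads in each batch. The first batch locates the bias roughly. The remaining batches measure one tail probability.

> **Algorithm 2: Tail Estimate**
>
> Input: counts $S_0,\dots,S_M\in\{0,\dots,N\}$. Set $h=\Lambda^{1/4}/\sqrt N$.
>
> 1. If $S_0>N/2$, run the algorithm on the counts $N-S_k$ and return one minus its output.
> 2. Set $a_0=S_0/N$, $\;a_1=a_0+2(1-\eta)\tau a_0(1-a_0)$ and $s=N(a_1-h)$.
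> 3. Let $\hat P$ be the fraction of $k\in\{1,\dots,M\}$ with $S_k\ge s$.
> 4. Let $P(a)=\Pr[\mathrm{Bin}(N,a)\ge s]$ and $U=[a_0-h,a_0+h]\cap[0,1]$. Return the smallest $\hat a\in U$ minimizing $|P(\hat a)-\hat P|$.

**Lemma 1.** *Let $a_*\in[\eta/2,1-\eta/2]$ and $M\ge K^{1-\eta/4}$. Suppose that, given the earlier counts, the law of each $S_k$ is pointwise within a factor $c$ of $\mathrm{Bin}(N,a_*)$. Then, with $b_0=\frac{\beta}{2(1-2\eta)D}$,*

$$\mathbb E\big[\big((|\hat a-a_*|-b_0)^+\big)^2\big]=o(D^{-2}).$$

The proof is in the Appendix. It rests on showing that no coin is harder than the fair one.

Applying Lemma 1 to each coordinate of a vector would lose a factor $\sqrt d$. Instead we use the identity

$$\mathbb E_{v\sim\mathcal N(0,I_d)}\big[\|x\|\operatorname{sign}\langle v,x\rangle\;v\big]=\sqrt{2/\pi}\;x,\tag{7}$$

which follows from rotation invariance. It is familiar from one-bit compressed sensing [Plan and Vershynin, 2013], and its spherical form is used in local privacy [Duchi et al., 2018]. Inverting (7) costs a factor $\sqrt{\pi/2}$. Averaging a bounded error against a Gaussian recovers exactly this factor, so the reduction to coins loses nothing.

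> **Algorithm 3: Vector Estimate**
>
> Input: a randomized map $X:\Theta\to\mathbb R^d$ with $\|X\|\le G$. Set $Q=dN^3$ and $A=G\sqrt{\pi/2}/(1-\eta)$.
>
> 1. Draw batches $(\theta_{kj})_{j\le N}$ for $k=0,\dots,M$. Then compute $X_{kj}=X(\theta_{kj})$, with independent randomness for each entry.
> 2. For $r=1,\dots,Q$, independently:
>    - Draw $v_r\sim\mathcal N(0,I_d)$.
>    - Draw independent bits $B_{kj}$ with means $\frac12+\frac{1-\eta}{2G}\|X_{kj}\|\operatorname{sign}\langle v_r,X_{kj}\rangle$.
>    - Let $\hat a_r$ be the output of Algorithm 2 on the counts $S_k=\sum_jB_{kj}$.
> 3. Return $\hat m=\frac AQ\sum_r(2\hat a_r-1)v_r$.

All $Q$ directions reuse the same batches, so the number of calls does not depend on $d$. In Algorithm 1 we take $X(\theta)=\nabla f(y_J,\theta)$, where $J$ is a fresh index with $\Pr[J=j]=\omega_j$. Its mean under $p$ is $m_t$.

**Theorem 3.** *Let $m=\mathbb E_{\theta\sim p}X(\theta)$ and $M\ge K^{1-\eta/4}$. For all $\Lambda$ above a threshold depending only on $c$ and $\eta$,*

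$$\mathbb E\|\hat m-m\|^2\le\Big(\frac{G\beta}{(1-3\eta)D}\Big)^2.$$

*Proof.* Define

$$a(v)=\frac12+\frac{1-\eta}{2G}\,\mathbb E_{\theta\sim p}\big[\|X\|\operatorname{sign}\langle v,X\rangle\big]\in[\eta/2,1-\eta/2].$$

By (7), $m=A\,\mathbb E_v[(2a(v)-1)v]$.

The direction $v_1$ is independent of the batches. Given $v_1$, each count is obtained from its batch by a randomized map that sends $p^N$ to $\mathrm{Bin}(N,a(v_1))$. The randomness of these maps is independent of all the batches. So Lemma 1 applies conditionally on $v_1$. With $e=\hat a_1-a(v_1)$ and $\zeta=(|e|-b_0)^+$, it gives $\mathbb E\zeta^2=o(D^{-2})$.

Let $\mathbb E'$ denote expectation given all the $X_{kj}$. Then $\mathbb E'\hat m-m=2A\,\mathbb E'[ev_1]$. For every unit vector $u$, the Cauchy–Schwarz inequality gives

$$\mathbb E'[e\langle u,v_1\rangle]\le\mathbb E'\big[(b_0+\zeta)|\langle u,v_1\rangle|\big]\le b_0\sqrt{2/\pi}+(\mathbb E'\zeta^2)^{1/2}.$$

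The right side does not depend on $u$, so it bounds $\|\mathbb E'[ev_1]\|$.

Under $\mathbb E'$ the $Q$ summands of $\hat m$ are i.i.d., and $|2\hat a_r-1|\le1$. Hence $\mathbb E'\|\hat m-\mathbb E'\hat m\|^2\le A^2d/Q=A^2/N^3$. By Minkowski's inequality and $D\le N$,

$$\big(\mathbb E\|\hat m-m\|^2\big)^{1/2}\le2Ab_0\sqrt{2/\pi}+o(G/D)=\frac{G\beta}{(1-\eta)(1-2\eta)D}+o(G/D).$$

The claim follows because $(1-\eta)(1-2\eta)>1-3\eta$. ∎

**Corollary 1.** *For strongly convex objectives, Algorithm 1 satisfies*

$$\mathbb EF(\bar x)-OPT\le\frac{1+o(1)}{(1-\eta)(1-3\eta)^2}\cdot\frac{G^2\beta^2}{2\mu D^2}.$$

*For convex objectives, running it on $f+\frac\mu2\|x\|^2$ with $\mu=G\beta/(RD)$ gives error at most the same prefactor times $GR\beta/D$.*

*Proof.* For large $\Lambda$ we have $\gamma\mu\le\eta/4$. We also have $M\ge K^{1-\eta/4}$, because $T\le1+\ln^4K$. Apply Theorem 3 in each round, conditionally on the points $y_j$ and the past, and substitute in Theorem 2.

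In the convex case the gradient bound becomes $G+\mu R=(1+o(1))G$, and regularization adds at most $\mu R^2/2$ to the error. Both $\mu R^2/2$ and $G^2\beta^2/(2\mu D^2)$ equal $GR\beta/(2D)$. ∎

The algorithm uses at most $NK$ subgradients, $O(NT)$ projections, and a number of arithmetic operations polynomial in $d$, $N$ and $K$. The last step of Algorithm 2 can be done by bisection to accuracy $N^{-2}=o(1/D)$, which does not affect the bounds.

## 4 LOWER BOUND

We now construct two coins that the sampler can make identical on every batch likely to appear in $K$ calls. The hard instances are one-dimensional and smooth, and the sampler uses the same law at each call.

**Theorem 4.** *There are distributions $p_\pm$ on $\{\pm1\}$ with means $\pm\delta$, where $\delta=(1+o(1))\frac{\beta}{(1+\eta)D}$, and laws $q_\pm$ satisfying (4) for $p_\pm$, such that $\mathrm{TV}(q_+^K,q_-^K)\le2K^{-\eta}$ whenever $\Lambda\ge\beta$.*

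*Proof.* Let $D'=(1+\eta)D$, and let $\Delta>0$ solve $\Delta D'+N\Delta^2/2=\beta$. Then $\Delta\le\beta/D'$, so $N\Delta^2\le\beta^2/\Lambda$ by (3). Hence $\Delta=(1+o(1))\beta/D'$. Put $p_\pm(\theta)=e^{\pm\Delta\theta}/(2\cosh\Delta)$. Then $\delta=\tanh\Delta$ has the stated size.

Let $S=\sum_j\theta_j$, and let $\bar S$ be $S$ clipped to $[-D',D']$. Write $\mathbb E_0$ for expectation under fair coins, and define

$$q_\pm(\theta_1,\dots,\theta_N)=\frac{2^{-N}e^{\pm\Delta(S-\bar S)}}Z,\qquad Z=\mathbb E_0\cosh\big(\Delta(S-\bar S)\big).$$

By symmetry, $Z$ normalizes both laws. Since $|S-\bar S|\le|S|$, we have $1\le Z\le\cosh^N\Delta\le e^{N\Delta^2/2}$. Therefore

$$\frac{q_\pm}{p_\pm^N}=e^{\mp\Delta\bar S}\,\frac{\cosh^N\Delta}Z\in\big[e^{-\Delta D'},\,e^{\Delta D'+N\Delta^2/2}\big]\subset[1/c,c].$$

The two laws agree on $\{|S|\le D'\}$. If $D'\ge N$, they are equal. Otherwise $\tau<1$, so $\Lambda=\ln K$. In that case let $\lambda=\operatorname{artanh}(D'/N)$. Since $D'^2\ge N\Lambda\ge N\beta$, we have $\lambda\ge D'/N\ge\Delta$. Thus

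$$q_+(|S|>D')\le\mathbb E_0\big[e^{\Delta(|S|-D')};\,|S|>D'\big]\le2\,\mathbb E_0e^{\lambda(S-D')}=2e^{-NI((1+\eta)\tau)}\le2K^{-1-\eta}.$$

The last step uses the convexity of $I$ and $I(0)=0$. Total variation is subadditive over the $K$ independent calls, which proves the claim. ∎

**Theorem 5 (Main).** *For every fixed $c>1$, as $\min\{N,K\}\to\infty$,*

$$\mathcal E_{\rm sc}(N,K)=(1+o(1))\,\frac{G^2\ln^2c}{2\mu D^2},\qquad\mathcal E_{\rm cvx}(N,K)=(1+o(1))\,\frac{GR\ln c}{D},$$

*where $D$ is defined by (2).*

*Proof.* The upper bounds follow from Corollary 1, since $\eta$ is arbitrary.

For the lower bounds, take $p_\pm$ and $q_\pm$ from Theorem 4. Suppose that at every $x\in C$ the optimality gaps under $p_+$ and $p_-$ sum to at least $\ell$. The two laws of an algorithm's output have overlap at least $1-2K^{-\eta}$. So under one of the two distributions its error is at least $(1-2K^{-\eta})\ell/2$.

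In the strongly convex case, let $G_0=(1-\delta)G$, $C=[-G\delta/\mu,G\delta/\mu]$ and $f(x,\theta)=\frac\mu2x^2-G_0\theta x$. The gradient is bounded by $G\delta+G_0=G$. The gaps are $\frac\mu2(x\mp G_0\delta/\mu)^2$, so we may take $\ell=G_0^2\delta^2/\mu$.

In the convex case, let $C=[-R,R]$ and $f(x,\theta)=-G\theta x$. The gaps are $G\delta(R\mp x)$, so $\ell=2GR\delta$.

Substitute the value of $\delta$, let $\Lambda\to\infty$, and then let $\eta\to0$. ∎

The same argument, with Theorem 3, settles mean estimation. For distributions on the unit ball of any dimension, the minimax root-mean-square error is $(1+o(1))\ln c/D$. The order of the optimization error also holds without passing to a limit.

**Corollary 2.** *For all $N,K\ge1$, up to factors depending only on $c$,*

$$\mathcal E_{\rm sc}(N,K)\asymp\frac{G^2}{\mu N\min\{N,\ln 2K\}}.$$

*Proof.* Theorem 5 and (3) give the claim when $N,K\ge n_0$, for some $n_0=n_0(c)$. An algorithm may ignore calls or entries of a batch, so $\mathcal E_{\rm sc}(N,K)\ge\mathcal E_{\rm sc}(\max\{N,n_0\},\max\{K,n_0\})$. This gives the lower bound in general. If $\min\{N,K\}<n_0$, one call and Theorem 1 give error at most $2cG^2/(\mu N)$, which is the required upper bound. ∎

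**Remark.** The lower bounds persist if the algorithm may also evaluate an unnormalized weight function of $p$ at a number of points bounded in terms of $N$ and $K$.

To see this, let $\Theta=\{\pm1\}\times\{0,1\}^{2n}$, and let $f$ ignore the second component. Let the weight be the indicator of a uniformly random set with $\lfloor e^{2\Delta}2^n\rfloor$ points of the favored sign and $2^n$ points of the other. This replaces $\Delta$ by some $\Delta_n\le\Delta$ with $\Delta_n\to\Delta$, and the bounds on $q_\pm$ in Theorem 4 still hold. The sampler draws signs from $q_\pm$, then uniform points of the set with those signs, so (4) is preserved.

As $n\to\infty$, with probability tending to one no sample repeats and no query finds an unseen point of the set. The interaction can then be coupled with one in which the second components are independent uniform strings and a query returns 1 exactly on the points already sampled. That interaction reveals only the signs.

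## 5 CONCLUSION

We determined the minimax error of constrained stochastic convex optimization from a constant-factor batch sampler, including its leading constant. With separate calls, the error of XOR-PGD need not vanish. Drawing each batch jointly makes the optimal error vanish as $N$ grows, and counting rare batches improves on gradient averaging by a further factor of order $\min\{N,\ln K\}$ in the strongly convex case.

The results count sampler calls. A joint call poses NP queries on $N$ times as many variables, and we have not tuned the lower-order terms or run experiments, so we make no claim about practical speed. Two questions remain open: the sharp error when $c$ varies with $N$ and $K$, and the sharp error when the gradients have only a bounded second moment.

## Appendix

### A Proof of Lemma 1

From (3) and $\Lambda\le N$,

$$h\to0,\qquad h/\tau\le\Lambda^{-1/4},\qquad Nh^2=\sqrt\Lambda,\qquad N\tau h\le\sqrt2\,\Lambda^{3/4}.\tag{8}$$

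By Hoeffding's inequality and the factor-$c$ bound, $|S_0/N-a_*|\le h$ except with probability $2ce^{-2\sqrt\Lambda}$. In Steps 1–4 we condition on such a value of $S_0$. By the symmetry between heads and tails, we may assume $a_0=S_0/N\le1/2$. For large $\Lambda$ we have $a_*\in U\subset[\eta/4,1-\eta/4]$. Put $V=a_0(1-a_0)\le1/4$ and $P_*=P(a_*)$.

**Step 1: comparison with the fair coin.** For $t\in[0,1)$, let $\alpha(t)=a_0+2tV$. Then

$$\alpha(t)(1-\alpha(t))=V\big(1+2t(1-2a_0)-4t^2V\big)\ge V(1-t^2).$$

Consequently,

$$\frac{d^2}{dt^2}\mathrm{kl}(\alpha(t)\|a_0)=\frac{4V^2}{\alpha(t)(1-\alpha(t))}\le\frac1{1-t^2}=I''(t).$$

Both $\mathrm{kl}(\alpha(t)\|a_0)$ and $I(t)$ vanish at $t=0$ together with their first derivatives. Hence $\mathrm{kl}(\alpha(t)\|a_0)\le I(t)$. Taking $t=(1-\eta)\tau$ and using the convexity of $I$, we get $N\,\mathrm{kl}(a_1\|a_0)\le(1-\eta)\Lambda$.

**Step 2: the tail event is frequent enough to observe.** We have the identity

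$$\mathrm{kl}(a_1\|a_*)=\mathrm{kl}(a_1\|a_0)+\mathrm{kl}(a_0\|a_*)+(a_1-a_0)\ln\frac{a_0(1-a_*)}{a_*(1-a_0)}.$$

The last two terms are $O(h^2+\tau h)$. By (8) and Step 1, $N\,\mathrm{kl}(a_1\|a_*)\le(1-\eta+o(1))\Lambda$.

Hoeffding's inequality gives $P(a_1)\ge1-e^{-2\sqrt\Lambda}$. The data-processing inequality gives

$$N\,\mathrm{kl}(a_1\|a_*)\ge\mathrm{kl}\big(P(a_1)\|P_*\big)\ge P(a_1)\ln\frac1{P_*}-\ln2.$$

So $P_*\ge e^{-(1-\eta/2)\Lambda}$ for large $\Lambda$. Since $M\ge K^{1-\eta/4}\ge e^{(1-\eta/4)\Lambda}$, we get $MP_*\ge e^{\eta\Lambda/4}$.

**Step 3: the observed frequency.** Let $u_k=\Pr[S_k\ge s\mid S_0,\dots,S_{k-1}]$. By hypothesis, $u_k\in[P_*/c,\,cP_*]$. The difference $\hat P-\frac1M\sum_ku_k$ is an average of martingale differences, and its second moment is at most $cP_*/M$.

By Chebyshev's inequality, its absolute value is at most $P_*/(c\Lambda)$, except with probability $c^3\Lambda^2e^{-\eta\Lambda/4}$. Outside this exceptional event,

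$$|\ln\hat P-\ln P_*|\le\beta+o(1).\tag{9}$$

**Step 4: inversion.** Let $a\in U$ and $S\sim\mathrm{Bin}(N,a)$. Differentiating the binomial probabilities and using (8),

$$\frac{d}{da}\ln P(a)=\frac{\mathbb E[S\mid S\ge s]-Na}{a(1-a)}\ge\frac{s-Na}{a(1-a)}\ge N\,\frac{2(1-\eta)\tau V-2h}{V+h}=\big(2(1-\eta)-o(1)\big)D.$$

The value $P(\hat a)$ is the point of the interval $P(U)$ nearest to $\hat P$, and $P_*\in P(U)$. Hence $P(\hat a)$ lies between $P_*$ and $\hat P$. Together with (9), this gives, for large $\Lambda$,

$$|\hat a-a_*|\le\frac{\beta+o(1)}{(2(1-\eta)-o(1))D}\le b_0.$$

**Step 5: the exceptional events.** Removing the conditioning, we have shown that $\Pr[|\hat a-a_*|>b_0]=O(e^{-\sqrt\Lambda})$. In every case $|\hat a-a_*|\le h+|S_0/N-a_*|$. The fourth central moment of a binomial is at most $N^2$, so $\mathbb E|S_0/N-a_*|^4\le c/N^2$. Thus $\mathbb E|\hat a-a_*|^4=O(\Lambda/N^2)$. By the Cauchy–Schwarz inequality and (3),

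$$\mathbb E\big[\big((|\hat a-a_*|-b_0)^+\big)^2\big]=O\Big(\frac{\sqrt\Lambda\,e^{-\sqrt\Lambda/2}}N\Big)=o\Big(\frac1{N\Lambda}\Big)=o(D^{-2}).\qquad∎$$
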